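# How many winners fit on a ballot? Approximate proportionality of strategic approval voting when voters care about few representatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-winner approval voting (AV) is the standard example of a rule that lets a majority take every seat, and ballot-length restrictions are often defended as protection for minorities. We show that both views can fail when voters are strategic.

We study large elections of $k$ out of $m$ candidates. Voters have strict preferences, logit beliefs about the outcome, and ordered weighted average utilities that depend on at most their $j$ favourite committee members. Let $\Gamma$ bound the ratio between a voter's largest and smallest utility differences. We prove that a best-response ballot, however long, contains at most $j+O(\sqrt{j\log\Gamma}+\log\Gamma)$ winners in expectation.

Consequently, in every vanishing-noise equilibrium of unrestricted AV, only an $O((j+\log\Gamma)/k)$ share of voters would gain from seating a given candidate in place of their favourite member. For $j=1$ the outcome is in the ex-ante core up to a factor $O(\log\Gamma)$. It meets the Droop quota exactly if the $k+1$ leading candidates are strictly ahead of the rest.

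If ballots are limited to $R$ names, the worst-case share is $\Theta(\min\{1,(j+\log\Gamma)m/(kR)\})$, for $m>4k$ and $\Gamma\ge m^3$. Short ballots therefore weaken the guarantee. Weaker representation results hold when logit beliefs are replaced by independent log-concave errors in the scores.

## 1 Introduction

This paper concerns multi-winner approval voting (AV). Each voter marks a set of candidates, and the $k$ candidates with the most marks form the committee. Many bodies that use the rule add a ballot-length restriction, which limits each voter to $R$ marks. Laslier and Van der Straeten [14] observed that theory offers little reason for such limits, and Lee [15] asked how they affect strategic voters.

A common defence of short ballots is minority representation. Under unrestricted AV a majority can approve $k$ candidates of its own and win every seat. A limit $R<k$ makes this harder. The argument presumes that members of the majority want to cast such ballots.

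Lee's model gives a reason to doubt this. There a voter's utility depends only on her $j^*$ favourite members of the committee, and we call $j^*$ her *depth*. Depth one describes a voter who wants one good representative, as in Chamberlin and Courant [5]. Lee's "piece of string" lemma says that, under complete information, a shortest best response has at most $j^*$ names. Complete information yields little in equilibrium, however. Lee shows that equilibria with lazy voters may not exist, while those with truth-biased voters may be poor. Once the outcome is uncertain the lemma itself fails, because a voter may back many long shots and insure against the defeat of her favourites.

We show that the lemma survives uncertainty, up to a logarithmic correction, if one counts the *winners* on a ballot instead of the names. This has a strong consequence. If each ballot contains few winners, then the weakest winner has few votes, so a modest group of voters is enough to elect a candidate. Unrestricted AV thus produces its own electoral quota.

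**Contributions.** We consider large electorates with strict preferences and Lee's utility functions. Let $j$ bound the voters' depths. Let $\Gamma$ bound the ratio between a voter's largest and smallest utility differences, so that $\Gamma=m-1$ for Borda utilities. In the first three results voters hold logit beliefs. "Equilibrium" means a limit of equilibria as the noise vanishes, and such limits always exist.

1. Whatever the expected scores, every best response contains at most $j+O(\sqrt{j\log\Gamma}+\log\Gamma)$ winners in expectation (Theorem 1).
2. Say that a voter *claims* a candidate if she would gain from seating that candidate in place of her own favourite member. In every equilibrium of unrestricted AV, each candidate is claimed by an $O((j+\log\Gamma)/k)$ share of voters. The bound is $(j+1)/k$ if the outcome is deterministic, and $j/(k+1)$ if the $k+1$ leading candidates are strictly ahead of the rest (Theorem 2). For depth one these are core guarantees.
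3. Under a restriction to $R$ names, the worst-case share is $\Theta(\min\{1,(j+\log\Gamma)m/(kR)\})$ whenever $m>4k$ and $\Gamma\ge m^3$ (Theorem 3). In this range the logarithm is necessary, and no restriction improves the worst case by more than a constant factor. If also $2kR<m-1$, a candidate whom every voter ranks first can receive no votes.
4. Under independent log-concave errors in the scores, unrestricted AV elects in equilibrium any candidate ranked first by more than an $O((j+\log\Gamma)m/k^2)$ share. For logistic errors the share is $O((j+\log\Gamma)/k)$ (Theorem 4).

The guarantees are informative only when depth is small relative to $k$. In particular they say nothing for additive utilities. The bounds involving $\Gamma$ also need $k$ to be large relative to $\log\Gamma$.

**Outline and structure.** Section 2 reviews related work and Section 3 sets out the model. Section 4 analyses best responses. Section 5 analyses equilibria with and without ballot-length restrictions, and Section 6 concludes. Technical proofs are in the appendix.

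## 2 Related literature

Our equilibrium concept follows Myerson and Weber [17] and Laslier [13], in that voters respond to expected scores and to the unlikely events in which a mark matters. The closest work is Laslier and Van der Straeten [14], who carry this approach to multi-winner AV with separable preferences. Their conclusion is majoritarian: in equilibrium, if one exists, the winners are the candidates approved by at least half of the voters. Our beliefs reproduce their voting rule for additive utilities and distinct scores. The different conclusion comes from using the utilities of Lee [15], which are based on Yager [21].

The force behind Theorem 1 is that a mark for a second choice can defeat a first choice. This idea is old; see Cox [8] on two-member districts and Nagel [18] on the "Burr dilemma". Our contribution is to quantify it for arbitrary scores and committee sizes. The bad equilibria of Theorem 3 use the familiar wasted-vote logic [9, 17]. Equilibria with $k+1$ leading candidates are central to Cox's analysis of the single non-transferable vote [9].

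With dichotomous preferences, AV fails justified representation [1], and proportionality conflicts with strategyproofness under mild conditions [19]. Lee [16] shows that AV may have no proportional equilibrium in that setting when voting is costly. Venema-Los, Christoff and Grossi [20] show that limited ballots can improve representation in party-list elections where parties coordinate their voters. We consider individually strategic voters with strict preferences and no party structure.

Our representation notion extends the local stability of Aziz et al. [2] to lotteries. Stable lotteries and approximately stable committees are known to exist for ranked preferences [6, 7, 11], and core committees exist for approval preferences [3]. Those results construct an outcome from the true preferences and have no logarithmic loss. Ours concern every equilibrium of a rule that only counts marks. We know of no earlier guarantee of this kind for AV.

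## 3 Model

### 3.1 Voters, candidates and preferences

There is a set $C$ of $m$ candidates. A committee is a $k$-subset of $C$, where $2\le k\le m-2$. We write $W+c$ and $W-c$ for adding and removing a candidate.

There is a unit mass of voters with finitely many types. Type $i$ has an injective utility function $u_i:C\to\mathbb R$ and non-negative weights $\lambda^{(i)}_1,\dots,\lambda^{(i)}_k$, not all zero. Her ordered weighted average (OWA) utility for a committee is
$$U_i(W)=\sum_{j=1}^k\lambda^{(i)}_j\,u_i(\text{her $j$-th favourite member of }W).$$

**Definition 1** [Depth and spread]. The *depth* $j_i^*$ is the largest $j$ with $\lambda_j^{(i)}>0$. The *spread* is
$$\Gamma_i=\frac{\max_{c,d}|u_i(c)-u_i(d)|}{\min_{c\ne d}|u_i(c)-u_i(d)|}.$$

Note that $\Gamma_i\ge m-1>k$. A bar denotes an average over the electorate, so $\bar j$ is the average depth. We drop the index $i$ when the voter is fixed.

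Label the candidates $c_1,\dots,c_m$ in the voter's order of preference. Put $T_r=\{c_1,\dots,c_r\}$ and $\delta_r=u(c_r)-u(c_{r+1})>0$. Her $j$-th favourite member of $W$ lies outside $T_r$ exactly when $|W\cap T_r|<j$. Hence
$$U(W)=\sum_{j\le j^*}\lambda_j\Big(u(c_1)-\sum_{r=1}^{m-1}\delta_r\,\mathbf 1\{|W\cap T_r|<j\}\Big).\tag{1}$$

### 3.2 Voting rule, beliefs and equilibria

A ballot is a set $A\subseteq C$ with $|A|\le R$, where $1\le R\le m$. The case $R=m$ is unrestricted AV. The score $s_c$ is the share of voters who approve $c$, and $s_{(1)}\ge\dots\ge s_{(m)}$ are the ordered scores. AV elects a committee with the largest total score.

Voters are uncertain about the count. For a precision $\beta>0$, *logit beliefs* assign to committee $W$ the probability
$$\pi(W)\ \propto\ \exp\Big(\beta\sum_{c\in W}s_c\Big).\tag{2}$$
This is the law of the winning committee when each committee's total receives an independent Gumbel error of scale $1/\beta$. As $\beta\to\infty$ it concentrates on the AV winners. Section 5.3 treats independent errors in the candidates' own scores.

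Let $\pi_c$ be the probability that $c$ is elected. The marginal value of approving $c$ is
$$G_i(c)=\frac{\partial\,\mathbb E U_i(W)}{\partial s_c}=\beta\,\pi_c(1-\pi_c)\,g_i(c),\qquad g_i(c)=\mathbb E[U_i\mid c\in W]-\mathbb E[U_i\mid c\notin W].\tag{3}$$

**Definition 2** [Best response and equilibrium]. A ballot is a *best response* for type $i$ if it maximises $\sum_{c\in A}G_i(c)$ subject to $|A|\le R$. An *equilibrium at precision $\beta$* gives each type a distribution over ballots, supported on best responses to the resulting scores. A *limit equilibrium* $(s,\pi)$ is a limit of the scores and lotteries of such equilibria as $\beta\to\infty$.

In a limit equilibrium, $\pi$ is supported on committees that win under AV. The noise only selects among ballots and resolves ties. The next proposition, proved in the appendix, gives existence and links the model to finite electorates.

**Proposition 1.** *Equilibria exist for all $\beta$ and $R$, and so do limit equilibria. Moreover, fix $\beta$ and consider games with $n\to\infty$ voters, whose type frequencies converge to the given shares and whose outcome is drawn from (2). For any sequence of mixed Nash equilibria, every accumulation point of the types' average ballot distributions is an equilibrium at precision $\beta$.*

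Call $s$ *tie-free* if $s_{(k-1)}>s_{(k)}>s_{(k+1)}>s_{(k+2)}$. In that case let $W$ be the winning committee, $w$ its weakest member and $\ell$ the strongest loser. As $\beta\to\infty$ and the scores tend to $s$,
$$g(c)\to\begin{cases}U(W)-U(W-c+\ell)&\text{if }c\in W,\\ U(W-w+c)-U(W)&\text{if }c\notin W.\end{cases}\tag{4}$$
For additive utilities this is the rule of [14]. For small depth many of these limits are zero, so rarer events decide the ballot. Scores also need not be tie-free. Our analysis has to handle both difficulties.

### 3.3 Weighted random sets

Given positive weights on a finite set, a *weighted random $k$-set* is a $k$-subset drawn with probability proportional to the product of its weights. The committee in (2) is such a set, with weights $w_c=e^{\beta s_c}$. We use three known facts.

- **(F1)** A weighted random set $Y$ is strongly Rayleigh [4]. Hence each count $|Y\cap T|$ is distributed as a sum of independent Bernoulli variables. Also, for disjoint $T$ and $T'$, the events $\{|Y\cap T|\le a\}$ and $\{|Y\cap T'|\le b\}$ are non-positively correlated. In particular $\Pr(d\in Y\mid c\notin Y)\ge\Pr(d\in Y)$ for $d\ne c$.
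- **(F2)** Let $X$ be a sum of independent Bernoulli variables with mean at least an integer $j$. Then $\Pr(X\ge j)\ge1/2$ [12] and $\Pr(X=j)\ge\Pr(X=j-1)$ [10].
- **(F3)** If $\sum_tb_tz^t$ has non-negative coefficients and only real roots, then $(t!\,b_t)$ is log-concave and its support is an interval (Newton's inequalities).

Two lemmas follow from these facts, and both are proved in the appendix. The first measures how much the loss of one seat raises the chance that a set is poorly represented.

**Lemma 1.** *Let $Y$ be a weighted random $k$-set, and let $S$ be a weighted random $(k-1)$-set with the same ground set and weights. Let $T$ be a subset, let $1\le j\le k$, and put $q=\Pr(|Y\cap T|<j)$. Then*

(i) $\Pr(|S\cap T|<j)\ge q+q(1-q)/k$;

(ii) $\Pr(|S\cap T|\ge j-1)\ge\Pr(|Y\cap T|\ge j)$.

The second is a relative tail bound. It remains useful however small $q$ is.

**Lemma 2.** *Let $Y$ be a weighted random set, let $T\subseteq T'$, let $j\ge1$ be an integer and let $L>0$. Suppose that*
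$$\mathbb E|Y\cap T|\ge j\qquad\text{and}\qquad\mathbb E|Y\cap(T'\setminus T)|\ge2\sqrt{2jL}+2L.$$
*Put $q=\Pr(|Y\cap T|<j)$. Then*
$$q\le\tfrac12,\qquad\Pr(|Y\cap T|=j-1)\ge q/j,\qquad\Pr(|Y\cap T'|<j)\le2e^{-L}q.$$

## 4 Winners on best-response approval ballots

This section bounds the number of winners that a voter is willing to approve. A mark for $c$ has an insurance value, which she collects if too few of the candidates she prefers to $c$ are elected. It also has a displacement cost, because $c$ may take a seat from one of them. Both can be exponentially small in $\beta$, so we compare them by their ratio.

Fix a voter and a candidate $c=c_\rho$. Let $Y$ and $S$ be weighted random subsets of $C-c$ of sizes $k$ and $k-1$. The committee has the law of $Y$ given that $c$ loses, and the law of $S+c$ given that $c$ wins. Thus $g(c)=\mathbb EU(S+c)-\mathbb EU(Y)$. Define
$$q_{r,j}=\Pr(|Y\cap T_r|<j),\qquad H_{r,j}=\Pr(|S\cap T_r|<j)-q_{r,j}.$$
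Lemma 1(i) gives
$$H_{r,j}\ge q_{r,j}(1-q_{r,j})/k\ge0.\tag{5}$$

**Lemma 3.** *Suppose that $\rho>j^*$. Suppose also that, for each $j\le j^*$, either $q_{\rho-1,j}=0$ or $\Gamma q_{\rho-1,j}<H_{r,j}$ for some $r<\rho$. Then $g(c)<0$, so no best response contains $c$.*

*Proof.* By (1),
$$g(c)=\sum_{j\le j^*}\lambda_j\sum_r\delta_r\Big(q_{r,j}-\Pr\big(|(S+c)\cap T_r|<j\big)\Big).$$
For $r<\rho$ the bracket equals $-H_{r,j}$. For $r\ge\rho$ it is at most $q_{r,j}\le q_{\rho-1,j}$. With $\delta=\min_r\delta_r$ we obtain
$$g(c)\le\delta\sum_{j\le j^*}\lambda_j\Big(\Gamma q_{\rho-1,j}-\sum_{r<\rho}H_{r,j}\Big).$$
If $q_{\rho-1,j}>0$, the $j$-th bracket is negative by assumption. Otherwise it is at most $-H_{j,j}$. Since $|C-c|\ge k+1$, we have $0<q_{j,j}<1$, so $H_{j,j}>0$ by (5). Thus every bracket is negative. ∎

We can now state the counterpart of Lee's lemma under uncertainty. Move down the voter's ranking until the candidates passed are expected to hold $j^*$ seats. By then the displacement cost is at least a $1/(2k)$ fraction of her remaining risk. Further down, that risk falls exponentially in the expected number of winners passed, and insurance soon stops paying.

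**Theorem 1.** *Let $L_i=\ln(5k\Gamma_i)$ and*
$$K_i=\Big(\sqrt{j_i^*}+\sqrt{2L_i}\Big)^2+2.$$
*Under logit beliefs, for all $s$, $\beta$ and $R$, every best response $A$ of type $i$ satisfies $\mathbb E|A\cap W|\le K_i$.*

*Proof.* Suppose that $\mathbb E|A\cap W|>K$, and let $c=c_\rho$ be the voter's least preferred member of $A$. Then $\sum_{d\in T_{\rho-1}}\pi_d>K-1$. By (F1),
$$\mathbb E|Y\cap T_{\rho-1}|>j^*+1+2\sqrt{2j^*L}+2L.$$
In particular $\rho>j^*$.

Fix $j\le j^*$ with $q_{\rho-1,j}>0$. Let $r$ be the least index with $\mathbb E|Y\cap T_r|\ge j$. Then $r<\rho$ and $\mathbb E|Y\cap T_r|<j+1$, so Lemma 2 applies to $T_r\subseteq T_{\rho-1}$. Also $q_{r,j}\ge q_{\rho-1,j}>0$. Lemma 2 and (5) give
$$\Gamma q_{\rho-1,j}\le\frac{2q_{r,j}}{5k}<\frac{q_{r,j}}{2k}\le H_{r,j}.$$
By Lemma 3, no best response contains $c$. This is a contradiction. ∎

When the race has few close contestants, the dependence on $\Gamma$ disappears in the limit. The proof of the next lemma is in the appendix.

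**Lemma 4.** *Let $\beta\to\infty$ along a sequence on which the scores and the lotteries (2) converge to $(s,\pi)$. Far enough along the sequence, no best response of a voter contains $c$ if either of the following holds.*

(i) *The lottery $\pi$ is concentrated on one committee, and she prefers at least $j^*+1$ of its members to $c$.*

(ii) *There is a $k$-set $V\subseteq C-c$ whose members have strictly higher limit scores than all other members of $C-c$, and she prefers at least $j^*$ members of $V$ to $c$.*

**Example 1.** Let $k=3$, and consider four blocs of voters of depth one.

| Share | Ranking |
|---|---|
| 55% | $a_1,a_2,a_3,b,c,d$ |
| 25% | $b,c,d,a_1,a_2,a_3$ |
| 12% | $c,b,d,a_1,a_2,a_3$ |
| 8% | $d,b,c,a_1,a_2,a_3$ |

Let ballots be unrestricted, and suppose each voter approves only her favourite. That mark has positive value. Lemma 4(ii) rules out her other marks in $\{a_1,b,c,d\}$, taking $V$ to be the remaining three of these candidates. It rules out $a_2$ and $a_3$ with $V=\{a_1,b,c\}$. So this is a limit equilibrium, and it elects $\{a_1,b,c\}$.

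The majority could take every seat, but none of its members wants to put $a_1$ at risk. With additive utilities, by contrast, the ballots $\{a_1,a_2,a_3\}$ and $\{b,c,d\}$ form a limit equilibrium in which the majority takes every seat.

## 5 Equilibrium analysis: representation and ballot-length restrictions

### 5.1 Representation in every equilibrium

We first say when a voter has a complaint about an outcome. For a committee $W$ and a candidate $x$, let $W^{x}=W$ if $x\in W$. Otherwise let $W^x$ be $W$ with the voter's favourite member replaced by $x$.

**Definition 3** [Claim]. A voter *claims* $x$ at the lottery $\pi$ if $\mathbb E_\pi U(W^x)>\mathbb E_\pi U(W)$.

Two cases explain the definition. If the outcome is deterministic and $\lambda_1>0$, she claims $x$ exactly when she prefers $x$ to every member. This is the objection used to define local stability [2]. If her depth is one, she claims every candidate whom she would rather have for certain than face the lottery.

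The next theorem rests on double counting. The winners' total score equals the average number of winners on a ballot, which Section 4 bounds. A candidate who can lose therefore has a low score. Every voter who claims that candidate approves it, unless her ballot is full.

**Theorem 2.** *Let $(s,\pi)$ be a limit equilibrium under logit beliefs. Let $\theta$ be any of the following that applies:*

(i) $\theta=\bar K/k$, *in all cases;*

(ii) $\theta=(\bar j+1)/k$, *if $\pi$ is concentrated on one committee;*

(iii) $\theta=\bar j/(k+1)$, *if $s_{(k+1)}>s_{(k+2)}$.*

*Then $s_{(k+1)}\le\theta$, and the average ballot has at most $m\theta$ names. For every $B\subseteq C$, the share of voters who claim some member of $B$ is at most*
$$|B|\,\theta\quad\text{if }R=m,\qquad\qquad\Big(|B|+\frac mR\Big)\theta\quad\text{if }R<m.$$

*Proof.* Take equilibria converging to $(s,\pi)$. In each of them, $\sum_c\pi_cs_c$ is the average over voters of $\mathbb E|A\cap W|$. By Theorem 1 this is at most $\bar K$. The limit lottery is supported on AV winners, so $s_{(1)}+\dots+s_{(k)}\le\bar K$.

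In case (ii), Lemma 4(i) shows that type $i$ eventually approves at most $j_i^*+1$ members of the winning committee. Hence the same sum is at most $\bar j+1$.

In case (iii), apply Lemma 4(ii) to each of the $k+1$ leading candidates, with $V$ the other $k$. Type $i$ eventually approves at most $j_i^*$ of these candidates. Hence $s_{(1)}+\dots+s_{(k+1)}\le\bar j$.

In each case the $k$ or $k+1$ highest scores have average at most $\theta$. Therefore $s_{(k+1)}\le\theta$ and $\sum_cs_c\le m\theta$. The latter sum is the average ballot length.

Now suppose a voter claims $x$ at $\pi$. The defining inequality is strict, so it also holds far enough along the sequence. Define $Y$ and $S$ as in Section 4 with $c=x$. The claim then says that $\mathbb EU(Y^x)>\mathbb EU(Y)$. For each $r$,
$$|Y^x\cap T_r|=\max\{|Y\cap T_r|-1,0\}+\mathbf 1\{x\in T_r\}.$$
By Lemma 1(ii), $|(S+x)\cap T_r|$ stochastically dominates this quantity. So (1) gives $\mathbb EU(S+x)\ge\mathbb EU(Y^x)$, and hence $G(x)>0$. Each of her best responses therefore contains $x$ or has exactly $R$ names. When $R=m$ it contains $x$ in either case.

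A claimed candidate is absent from some committee in the support of $\pi$, so its limit score is at most $s_{(k+1)}\le\theta$. The share of ballots with $R$ names is at most $\sum_cs_c/R$, whose limit is at most $m\theta/R$. Adding these shares completes the proof. ∎

For depth one, the theorem bounds the size of every group that would prefer a set of candidates of its own to the outcome. This is an ex-ante core guarantee against deviations to deterministic sets.

**Corollary 1.** *Suppose all voters have depth one and spread at most $\Gamma$, and ballots are unrestricted. In every limit equilibrium and for every non-empty $B\subseteq C$, the share of voters with*
$$\max_{x\in B}u_i(x)>\mathbb E_\pi\max_{c\in W}u_i(c)$$
*is $O(|B|\log\Gamma/k)$. It is at most $2|B|/k$ if the outcome is deterministic, and at most $|B|/(k+1)$ if $s_{(k+1)}>s_{(k+2)}$.*

The last bound is the Droop quota. No committee can guarantee less, since $k+1$ equal blocs may have distinct favourites.

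The second corollary concerns the objective of the Chamberlin–Courant rule.

**Corollary 2.** *Suppose all voters have depth one and Borda utilities, and ballots are unrestricted. In every limit equilibrium, the expected rank of a voter's favourite member, averaged over voters, is $O(m\log m/k)$.*

*Proof.* A voter whose favourite member has expected rank $\rho$ claims at least $\rho-1$ candidates. Each candidate is claimed by a share of at most $\bar K/k$. So the average of $\rho-1$ is at most $m\bar K/k$, and $\Gamma=m-1$. ∎

If all rankings are equally common, every committee has average rank $(m+1)/(k+1)$. Strategic AV is thus within a factor $O(\log m)$ of the best worst-case guarantee, even among rules that know the rankings.

For larger depth, a claim concerns only one seat. In tie-free equilibria we can also protect a voter's other representatives. Following [15], say that a voter has *full rank* if $\lambda_j>0$ for all $j\le j^*$.

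**Proposition 2.** *Suppose ballots are unrestricted and all voters have full rank. Let $W$ be elected in a tie-free limit equilibrium, and let $B\subseteq C\setminus W$. The share of voters $i$ who prefer some member of $B$ to their $j_i^*$-th favourite member of $W$ is at most $(|B|+2)\bar j/(k+1)$.*

*Proof.* Let the voter prefer $x\in B$ to her $j^*$-th favourite member, and let $w$ and $\ell$ be as in (4). If she prefers $x$ to $w$, full rank gives $U(W-w+x)>U(W)$. She therefore eventually approves $x$.

Otherwise $w$ is among her $j^*$ favourite members, and full rank gives $U(W)\ne U(W-w+\ell)$. By (4) she eventually approves $w$ or $\ell$.

The share in question is thus at most $\sum_{x\in B}s_x+s_w+s_\ell$. The proof of Theorem 2(iii) gives $s_x\le s_\ell\le\bar j/(k+1)$ and $s_w+s_\ell\le2\bar j/(k+1)$. ∎

For example, let all voters in Proposition 2 have depth $j$. A group of share greater than $3j/(k+1)$ that ranks a set $T$ above all other candidates obtains at least $\min\{j,|T|\}$ members of $T$.

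### 5.2 The cost of ballot-length restrictions

Theorem 2 loses a factor of about $m/R$ under a restriction. We now show that this loss is real, and that the dependence on depth and spread is also necessary.

Let $Q(k,m,j,\Gamma,R)$ be the supremum of the share of voters who claim one candidate. The supremum is over all electorates with depths at most $j$ and spreads at most $\Gamma$, and over all their limit equilibria under logit beliefs.

In the construction below, one group sets the winning threshold by insuring among tied candidates. A second group has a common favourite. Its members use up their marks on other long shots, which are more viable only because those marks are cast.

**Theorem 3.** *Let $m>4k$, $\Gamma\ge m^3$, $1\le j\le k$ and $1\le R\le m$. Put*
$$\tau=\min\Big\{1,\ \frac{(j+\ln\Gamma)\,m}{kR}\Big\}.$$
*Then $\tau/108\le Q(k,m,j,\Gamma,R)\le12\tau$.*

*The lower bound is witnessed by a candidate whom the claimants rank first and who is elected with probability zero. If $2kR<m-1$, such a candidate can be ranked first by all voters and receive no votes.*

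*Proof.* We have $K_i\le2j+4\ln(5k\Gamma)+2\le6(j+\ln\Gamma)$ and $1+m/R\le2m/R$. So the upper bound follows from Theorem 2(i).

*The electorate.* Split $C$ into a set $D$ of $2k$ candidates, a candidate $x$, and the remaining set $P$. Then $|P|\ge2k$ and $|P|\ge m/3$. Put
$$b=\Gamma-(m-1)\ge\Gamma/2,\qquad t=\max\Big\{j,\ \big\lfloor\min\{k/2,\ (\ln\Gamma)/4\}\big\rfloor\Big\}.$$
Then $t\le k$. Also $t\ge\max\{j,\min\{k/4,(\ln\Gamma)/8\}\}\ge\min\{k,j+\ln\Gamma\}/9$.

For every voter, consecutive utilities differ by $1$, except for one *large gap* of $1+b$. Her spread is therefore $\Gamma$. There are two groups, and within each group all pairs of orderings of $D$ and $P$ are equally common.

- Group 1 has share $1-\alpha$. Its members rank $D$, then $P$, then $x$. Their first $j$ weights are $1$ and the rest are $0$. The large gap follows their $t$-th candidate.
- Group 2 has share $\alpha$. Its members rank $x$, then $P$, then $D$. Their weights are $(1,0,\dots,0)$. The large gap follows their favourite member of $D$.

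*Signs of the marginal values.* Fix scores that equal $s_D$ on $D$ and $s_P$ on $P$, with $s_D>s_P\ge s_x$. As $\beta\to\infty$,
$$g(c)\to\mathbb E[U(Y-d+c)-U(Y)],$$
where $Y$ is a uniform $k$-subset of $D\setminus\{c\}$ and $d$ is uniform in $Y$. For $c\notin D$ this limit is negative in group 1 and positive in group 2.

Now let $c\in D$ and take a voter in group 1. Up to a constant, her utility for $W\subseteq D$ is
$$b\min\{j,|W\cap T_t|\}-(\text{sum of the ranks of her $j$ favourite members of }W).$$
Replacing $d$ by $c$ changes the second term by less than $2k$. It changes the first term exactly when $c$ and $d$ lie on opposite sides of the large gap and $|(Y-d)\cap T_t|<j$. The change is $+b$ if $c\in T_t$, and $-b$ otherwise.

The candidate $d$ lies on the opposite side with probability at least $1/(2k)$. Given such a $d$, the set $Y-d$ is a uniform $(k-1)$-subset of $2k-2$ candidates, of which $t-1$ are in $T_t$. If $t=j$, then $|(Y-d)\cap T_t|<j$ is certain. If $t>j$, then $t\le k/2$ and $t\le(\ln\Gamma)/4$, and $Y-d$ avoids $T_t$ with probability
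$$\prod_{a=0}^{t-2}\frac{k-1-a}{2k-2-a}\ge3^{-t}\ge\Gamma^{-1/3}.$$
So the expected change in the first term has absolute value at least $b\Gamma^{-1/3}/(2k)\ge m^2/(4k)>2k$.

For large $\beta$, a voter in group 1 therefore has $G(c)>0$ on $T_t$ and $G(c)<0$ elsewhere. The same calculation with $j=t=1$ applies to group 2 on $D$. Such a voter has $G(c)>0$ for her favourite in $D$ and for all of $P+x$, and $G(c)<0$ elsewhere.

*Sizes of the marginal values.* For $c\in D$ we have $\pi_c\to1/2$. For $c\notin D$, the probability $\pi_c$ has order $e^{-\beta(s_D-s_c)}$. By (3), a voter in group 2 values the mark for her favourite in $D$ most. If $s_P>s_x$, she values every mark in $P$ more than a mark for $x$.

*The equilibrium.* Each voter in group 1 casts her $\min\{t,R\}$ most valuable marks. Each voter in group 2 approves her favourite in $D$. If $R-1\le|P|$, she adds her $R-1$ most valuable marks in $P$. Otherwise she adds all of $P+x$. Ties are broken by the voter's ranking.

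By symmetry the resulting scores are constant on $D$ and on $P$, and they do not depend on $\beta$:
$$s_D=\frac{(1-\alpha)\min\{t,R\}+\alpha}{2k},\qquad(s_P,s_x)=\begin{cases}\big(\alpha(R-1)/|P|,\ 0\big)&\text{if }R-1\le|P|,\\(\alpha,\alpha)&\text{otherwise.}\end{cases}$$
For $\alpha>0$ and $2\le R\le|P|+1$ we have $s_P>s_x$. So for every $R$ these ballots form an equilibrium for all large $\beta$, provided that $s_P<s_D$.

Take $\alpha=\min\{1/2,\ tm/(12kR)\}$. Then $s_D>\min\{t,R\}/(4k)$, while
$$s_P\le\frac{\alpha R}{|P|}\le\min\Big\{\frac R{4k},\ \frac{3\alpha R}m\Big\}\le\frac{\min\{t,R\}}{4k}.$$
In the limit the committee lies in $D$, so all of group 2 claims $x$. The lower bound on $t$ and the inequality $R\le m$ give $\alpha\ge\tau/108$.

Finally, suppose $2kR<m-1$ and take $\alpha=1$. Then $s_x=0$ and $s_P=(R-1)/|P|<1/(2k)=s_D$, as required. ∎

Theorem 3 is a worst-case statement. A restriction may still help in a particular electorate, or when parties can coordinate their voters as in [20].

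### 5.3 Independent errors in the scores

The low winning threshold is not peculiar to logit beliefs. Suppose instead that the winners are the $k$ candidates with the largest values of $\beta s_c+\xi_c$. The errors $\xi_c$ are independent and share a log-concave density that is positive on $\mathbb R$. Gaussian and logistic errors are examples.

Define $G_i(c)=\partial\,\mathbb EU_i(W)/\partial s_c$, and define equilibria as before. Since $G_i$ is continuous in $s$, equilibria and limit equilibria again exist. Put
$$L_i'=\ln(3m^5\Gamma_i),\qquad K_i'=\Big(\sqrt{j_i^*}+\sqrt{2L_i'}\Big)^2+3.$$
The proof of the next theorem, in the appendix, conditions on the level at which the last seat is decided and applies Lemma 2 at each level.

**Theorem 4.** *Under independent errors as above, let*
$$\theta'=\frac{\bar K'}{k-1}\ \text{ for logistic errors},\qquad\theta'=\frac{2m\bar K'}{k(k-1)}\ \text{ otherwise}.$$
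*Every limit equilibrium of unrestricted AV has the following properties.*

(i) *We have $s_{(k)}\le\theta'$. Any candidate ranked first by a share greater than $\theta'$ is elected with probability one.*

(ii) *Suppose the errors are logistic, all voters have $\lambda_1>0$, and $s_{(k)}>s_{(k+1)}$. Then no loser is preferred to every winner by a share greater than $\theta'$.*

## 6 Conclusion

Under logit uncertainty, a voter with strict preferences and small depth may cast a long ballot, but it contains few winners. In large elections this keeps the winning threshold of AV low, and it gives approximate proportionality in every limit equilibrium of the unrestricted rule. Voters limit their support for winners of their own accord. A ballot-length restriction also limits their support for losers, and those marks are what allow a neglected candidate to rise. In the range covered by Theorem 3, the restriction multiplies the worst-case quota by a factor of order $m/R$, until no guarantee is left.

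Two questions remain. We do not know whether the extra factor $m/k$ in Theorem 4 is necessary for Gaussian errors. Also, our lower bounds use many tied candidates, and a refinement based on dynamic stability might remove the logarithm from Theorem 2.

## Appendix

**Proof of Proposition 1.** The values $G_i(c)$ are continuous in the scores, which are linear in the ballot distributions. So the best-response correspondence has a closed graph and non-empty convex values. Kakutani's theorem gives an equilibrium, and compactness gives a limit equilibrium.

For the finite games, pass to a subsequence on which the average ballot distributions converge, with limit scores $s$. Voters randomise independently, so each realised score has variance at most $1/n$. The realised scores therefore converge to $s$ in probability. A single ballot changes each score by at most $1/n$.

By the mean value theorem, $n$ times the gain from casting $A$ instead of $\emptyset$ converges to $\sum_{c\in A}G_i(c)$, uniformly over voters of type $i$. A ballot that is not a best response at $s$ is therefore unused for large $n$. ∎

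**Proof of Lemma 1.** Let $a_t$ and $b_t$ be the elementary symmetric polynomials of degree $t$ in the weights inside and outside $T$, with $b_{-1}=0$. Then
$$\Pr(|Y\cap T|=t)\propto a_tb_{k-t},\qquad\Pr(|S\cap T|=t)\propto a_tb_{k-1-t}.$$
For $k\ge\ell>\ell'\ge0$, fact (F3) gives
$$b_\ell\,b_{\ell'-1}\le\frac{\ell'}{\ell}\,b_{\ell-1}\,b_{\ell'}\le\Big(1-\frac1k\Big)b_{\ell-1}\,b_{\ell'}.$$
Take $\ell=k-t$ and $\ell'=k-t'$, multiply by $a_ta_{t'}$, and sum over $0\le t<j\le t'\le k$. With $q'=\Pr(|S\cap T|<j)$ this yields
$$q(1-q')\le(1-1/k)\,q'(1-q).$$
Equivalently, $q'-q\ge q'(1-q)/k$. In particular $q'\ge q$, and (i) follows.

For (ii), apply (i) to the complement of $T$ with threshold $k-j+1$. ∎

**Proof of Lemma 2.** Let $X=|Y\cap T|$, $Z=|Y\cap(T'\setminus T)|$ and $p_t=\Pr(X=t)$. Facts (F1) and (F2) give $q\le1/2$. The other statements are trivial if $q=0$, so assume $q>0$.

The support of $X$ is an interval, and it contains both $j-1$ and $j$. By (F2), $p_j\ge p_{j-1}>0$. By (F3), the ratio $tp_t/p_{t-1}$ is non-increasing where it is defined. Hence
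$$p_{t-1}\le(t/j)\,p_t\qquad(1\le t\le j).$$
Thus $p_t\le p_{j-1}$ for all $t<j$, which gives $p_{j-1}\ge q/j$.

Let $a=\lceil\sqrt{2jL}\,\rceil$. For $a\le t\le j-1$,
$$p_{t-a}\le p_t\prod_{h=1}^a(1-h/j)\le e^{-a^2/(2j)}p_t\le e^{-L}p_t.$$
Summing over $t$ gives $\Pr(X\le j-1-a)\le e^{-L}q$.

The variable $Z$ is a sum of independent Bernoulli variables with mean $\mu\ge2(a-1)+2L$. The Chernoff bound gives
$$\Pr(Z\le a-1)\le e^{-(\mu-a+1)^2/(2\mu)}\le e^{-\mu/2+a-1}\le e^{-L}.$$
If $X+Z<j$, then either $X\le j-1-a$, or both $X<j$ and $Z\le a-1$. By (F1) the second event has probability at most $qe^{-L}$. Adding the two bounds completes the proof. ∎

**Proof of Lemma 4.** We use the notation of Section 4 and check the condition of Lemma 3. In both cases $\rho>j^*$. Fix $j\le j^*$ with $q_{\rho-1,j}>0$. Whether this probability is positive does not depend on the weights.

(i) Let $W^*$ be the limit committee. By (F1), each member of $W^*\setminus\{c\}$ lies in $Y$ with probability tending to one. Let $c_r$ and $d$ be the voter's $j$-th and $(j+1)$-th favourite members of $W^*$. She prefers both to $c$.

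Put $X=|Y\cap T_r|$ and $q=q_{r,j}$, so that $0<q\to0$. The distribution function of $X$ is log-concave, because its mass function is. Hence
$$\Big(\frac{\Pr(X\le j-2)}{\Pr(X\le j-1)}\Big)^{k-j+1}\le\prod_{t=j}^k\frac{\Pr(X\le t-1)}{\Pr(X\le t)}=q.$$
Using (F1) again,
$$q_{\rho-1,j}\le\Pr(X\le j-2)+\Pr(X<j,\ d\notin Y)\le\big(q^{1/k}+\Pr(d\notin Y)\big)q=o(q).$$
By (5), eventually $\Gamma q_{\rho-1,j}<H_{r,j}$.

(ii) Let $E_t$ be the elementary symmetric polynomial of degree $t$ in the weights of $C-c$. Every $(k-1)$-set misses a member of $V$, so $kE_k\ge E_{k-1}\min_{v\in V}w_v$. Let
$$\omega=\frac{\min_{v\in V}w_v}{\max_{d\notin V+c}w_d},$$
which tends to infinity.

Any $k$-set $Z\subseteq C-c$ with $|Z\cap T_{\rho-1}|<j$ differs from $V$, so it contains some $d\notin V$. For this $d$,
$$\Pr(S=Z-d)=\Pr(Y=Z)\,\frac{E_k}{w_dE_{k-1}}\ge\frac\omega k\Pr(Y=Z).$$
Each $(k-1)$-set arises from at most $m$ sets $Z$. Summing gives
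$$H_{\rho-1,j}\ge\Big(\frac{\omega}{km}-1\Big)q_{\rho-1,j},$$
which eventually exceeds $\Gamma q_{\rho-1,j}$. ∎

**Proof of Theorem 4.** Let $f$ and $F$ be the density and distribution function of the errors. For a level $y\in\mathbb R$ and a candidate $d$, put
$$F_d=F(y-\beta s_d),\qquad w_d=\frac{1-F_d}{F_d},\qquad h_d=\frac{f(y-\beta s_d)}{F_d}.$$
Both $F$ and $1-F$ are log-concave. So as $s_d$ rises, $w_d$ rises, $h_d$ weakly rises and $h_d/w_d$ weakly falls.

Fix a voter and $c=c_\rho$. Let $S$ be a weighted random $(k-1)$-subset of $C-c$ with weights $w_d$. Condition on the $k$-th highest perturbed score in $C-c$, on the candidate $d$ who has it, and on the set of candidates above it. This gives
$$G(c)=\beta\int f(y-\beta s_c)\,E_{k-1}\prod_{e\ne c}F_e\cdot\Phi(y)\,dy,\qquad\Phi(y)=\mathbb E\sum_{d\notin S+c}h_d\big(U(S+c)-U(S+d)\big),\tag{6}$$
where $E_{k-1}$ is the normalising constant of $S$ at level $y$.

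*Step 1: if $\mathbb E|S\cap T_{\rho-1}|\ge K'-1$, then $\Phi(y)<0$.* With $\delta=\min_r\delta_r$, equation (1) gives
$$\Phi(y)\le\delta\sum_{j\le j^*}\lambda_j\Big(\Gamma B_j-\sum_{r<\rho}D_{r,j}\Big),$$
where
$$B_j=\sum_{d\notin T_\rho}h_d\Pr\big(|S\cap T_{\rho-1}|<j,\ d\notin S\big),\qquad D_{r,j}=\sum_{d\in T_r}h_d\Pr\big(|S\cap T_r|=j-1,\ d\notin S\big).$$

Order $C-c$ by decreasing score, and let $a$ be its $k$-th candidate. Exchanging two candidates shows that $\Pr(e\in S,\ d\notin S)\le w_e/w_d$.

If $d$ precedes $a$ and is absent from $S$, then $S$ contains $a$ or a later candidate. Hence $h_d\Pr(d\notin S)\le mh_dw_a/w_d\le mh_a$. Every other $d$ has $h_d\le h_a$. By (F1),
$$B_j\le m^2h_a\Pr(|S\cap T_{\rho-1}|<j).$$

Call $d$ *serious* if $w_d\ge w_a/m^2$. A serious candidate has $h_d\ge h_a/m^2$. The set $S$ always misses one of the first $k$ candidates, so a candidate who is not serious lies in $S$ with probability at most $k/m^2$. The expected number of such members of $S$ is therefore less than one.

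Let $r$ be the least index with $\mathbb E|S\cap T_r|\ge j+1$, and put $q=\Pr(|S\cap T_r|<j)$. Then $r<\rho$, and $T_r$ contains at least $j$ serious candidates. One of them is absent from $S$ whenever $|S\cap T_r|=j-1$. Since $\mathbb E|S\cap T_r|<j+2$, Lemma 2 applies to $T_r\subseteq T_{\rho-1}$ with $L=L'$. It gives
$$D_{r,j}\ge\frac{h_aq}{m^3},\qquad\Gamma B_j\le2\Gamma m^2e^{-L'}h_aq=\frac{2h_aq}{3m^3}.$$
So the $j$-th bracket is negative if $q>0$. If $q=0$, then $B_j=0<D_{j,j}$, and the bracket is again negative.

*Step 2: proof of (i).* Suppose $z\in[0,1]^C$ satisfies $\Pr(d\in S)\ge z_d$ for all $c$, all $y$ and all $d\ne c$. If a ballot $A$ has $\sum_{d\in A}z_d>K'$, then Step 1 and (6) give $G(c)<0$ for its least preferred member $c$. Such a ballot is not a best response. Averaging over voters, every equilibrium satisfies
$$\sum_dz_ds_d\le\bar K'.$$

The inclusion probabilities of $S$ sum to $k-1$ and are ordered like the scores. We may therefore take $z_d=\max\{k-\ell,0\}/m$ for the candidate $d$ with the $\ell$-th highest score in $C$. These values sum to $k(k-1)/(2m)$, which gives $s_{(k)}\le2m\bar K'/(k(k-1))$.

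For logistic errors we may shift the errors and rescale $\beta$ so that $F(v)=1/(1+e^{-v})$. Then $w_d=e^{\beta s_d-y}$, and the law of $S$ does not depend on $y$. By (F1) we may take $z$ to be the inclusion probabilities of a weighted random $(k-1)$-subset of $C$ with weights $e^{\beta s_d}$. Letting $\beta\to\infty$ gives $s_{(1)}+\dots+s_{(k-1)}\le\bar K'$.

In both cases $s_{(k)}\le\theta'$. By (1) and (6), a voter's favourite candidate has positive marginal value, so she always approves it. A candidate ranked first by more than $\theta'$ thus has a limit score above $s_{(k)}$, and is elected with probability one.

*Step 3: proof of (ii).* Let $W$ be the limit committee, and let a voter prefer $x\notin W$ to all its members. Since $s_x\le\theta'$, it suffices to show that eventually $G(x)>0$.

For logistic errors, $h_d=1-F_d=e^{\beta s_d-y}F_d$. By (6), $G(x)$ is a positive multiple of
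$$\mathbb E\sum_{d\notin S+x}I_d\big(U(S+x)-U(S+d)\big),\tag{7}$$
where
$$I_d=\int\varphi\,h_d\,dy,\qquad\varphi(y)=f(y-\beta s_x)\,e^{-(k-1)y}\prod_{v\ne x}F_v.$$
Let $a$ be the member of $W$ with the lowest current score. We show that $I_d=o(I_a)$ for each $d\notin W+x$.

The function $e^yf(y-\beta s_x)$ is increasing in $y$, and so is each $F_v$. Hence
$$\varphi=\psi\,F_d\prod_{v\in W}h_v$$
for a positive increasing function $\psi$. Put $y_1=\beta s_a$ and $y_0=\beta(s_a+s_d)/2$, so that $y_1-y_0\to\infty$. We use three bounds.

- Since $F_dh_d$ is a probability density, $\int_{-\infty}^{y_0}\varphi h_d\,dy\le\psi(y_0)$.
- On $[y_0,y_1]$ we have $F_d\ge1/2$ and $h_v\ge1/2$ for all $v\in W$. So $I_a\ge2^{-k-2}(y_1-y_0)\psi(y_0)$.
- The ratio $h_d/h_a$ decreases in $y$. On $[y_0,\infty)$ it is at most $2h_d(y_0)$, which tends to zero.

Together these give $I_d=o(I_a)$.

In (7), the terms with $d\notin W$ therefore total $o(I_a)$. The terms with $d\in W$ are non-negative, because the voter prefers $x$ to $d$. With probability tending to one, $S=W-d$ for some $d\in W$, and that term is at least $\lambda_1\delta I_a$. Hence (7) is eventually positive. ∎
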